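\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lsub}{\ell_{\mathrm{sub}}}
\newcommand{\lplf}{\ell_{\mathrm{plf}}}

\title[A Short Proof of Finite-Time Inverse Optimization of MILPs]{A Short Proof that Gradient-Based Methods Solve \\ Data-Driven Inverse Optimization of MILPs in Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
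In a data-driven inverse optimization problem (DDIOP), one looks for objective weights under which observed decisions are optimal. For mixed integer linear programs (MILPs), Kitaoka proved that a gradient-based method with a best-iterate guarantee on Lipschitz convex functions finds such weights exactly, within the number of iterations it needs to reach a problem-dependent accuracy $\gamma$. His proof goes through the geometry of the minimizer set of the suboptimality loss. We prove the same theorem, with the same bound, from two inequalities of a few lines each. The first applies the guarantee of the method to the cutting planes collected during its own run. The second says that, at one fixed weight, every plane collected at a non-solution has height at most $-\gamma$. The minimizer set is never examined. When the forward solver returns vertices, the argument also shows that every such method reproduces the observed features in finitely many iterations.
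\end{abstract}

\maketitle

\section{Introduction}

Inverse optimization asks which objective function makes a given collection of decisions optimal \citep{ahuja2001}. The question arises, for example, in transportation \citep{bertsimas2015} and in electricity markets \citep{birge2017}.

We consider objectives that are linear in a known feature map $f=(f_1,\ldots,f_d)$. For a state $s$ with feasible region $X(s)$ and a weight $\theta\in\Theta\subset\R^d$, a forward solver returns
\begin{equation}\label{eq:forward}
  x^*(\theta,s)\in\argmax_{x\in X(s)}\theta^\top f(x,s),
  \qquad a^*(\theta,s):=f(x^*(\theta,s),s).
\end{equation}
The tie-breaking rule is fixed but arbitrary. Given observations $(s^{(n)},x^{(n)})$ with features $a^{(n)}:=f(x^{(n)},s^{(n)})$, the data-driven inverse optimization problem (DDIOP) is to find $\theta\in\Theta$ with
\begin{equation}\label{eq:inverse}
  x^{(n)}\in\argmax_{x\in X(s^{(n)})}\theta^\top f(x,s^{(n)})
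  \qquad(n=1,\ldots,N).
\end{equation}
Two usual measures of fit are the suboptimality loss \citep{mohajerin2018} and the prediction loss of features (PLF):
\begin{align*}
  \lsub(\theta)&:=\frac1N\sum_{n=1}^N\theta^\top\bigl(a^*(\theta,s^{(n)})-a^{(n)}\bigr),\\
  \lplf(\theta)&:=\frac1N\sum_{n=1}^N\bigl\|a^*(\theta,s^{(n)})-a^{(n)}\bigr\|^2 .
\end{align*}
The solutions of \eqref{eq:inverse} are exactly the zeros of $\lsub$.

Standard convergence rates only make $\lsub$ small. \citet[Theorem~4.3]{kitaoka2024} showed that, for a class of forward problems containing mixed integer linear programs (MILPs), it becomes zero. If a method needs $Q(\varepsilon)$ iterations to reach accuracy $\varepsilon$ on Lipschitz convex functions, then it solves \eqref{eq:inverse} once $T\ge Q(\gamma)$, where $\gamma>0$ is a margin determined by the data. His proof develops a minimum-attainment theorem for convex piecewise-linear functions whose minimizer set has a relative interior point. It then checks the hypotheses of that theorem for $\lsub$ and compares the resulting constant with $\gamma$.

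In this paper we bypass all three stages. We work only with the finitely many vectors that the solver returned during the run.

\subsection*{Contributions}
\begin{itemize}
\item We give a short, self-contained proof of Kitaoka's theorem, with the same iteration bound and with arbitrary tie-breaking (Theorem~\ref{thm:main}). Table~\ref{tab:compare} shows what is removed.
\item Two hypotheses of the original statement are not used: the update rule may read function values, and $Q$ need not be monotone.
\item For solvers that return vertices, the same proof gives $\lplf=0$ in finitely many iterations for every method in the class (Theorem~\ref{thm:plf}). In \citet{kitaoka2024}, the PLF is treated by a separate argument and only for projected subgradient descent (PSGD).
\end{itemize}

\begin{table}[ht]
\caption{Ingredients of the two proofs. Numbers in the middle column refer to \citet{kitaoka2024}.}
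\label{tab:compare}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{2.5cm}p{5.3cm}p{3.5cm}}
\toprule
Ingredient & Original proof & This paper\\
\midrule
Structure of $\lsub$ & Convex, Lipschitz, piecewise linear (Props.~3.4, 6.1) & Inequality \eqref{eq:opt}\\
Auxiliary function & $\lsub$ without the pieces that are constant on the affine hull of $\Theta$ & Maximum of the $T$ observed planes\\
Agreement with $\lsub$ & Equal values and subdifferentials off the minimizer set (Prop.~11.1) & At every iterate, by \eqref{eq:opt}\\
Minimizer set & Relative interior point, positive thickness, description as a sublevel set (Props.~6.1, 11.2, 11.3) & Not used\\
Passage to $\gamma$ & Comparison of the thickness with $\gamma$ (Prop.~7.4), monotonicity of $Q$ & Lemma~\ref{lem:margin}\\
\bottomrule
\end{tabular}
\end{table}

After discussing earlier work in \S\ref{sec:related}, we fix the setting in \S\ref{sec:setup} and state the results in \S\ref{sec:main}. The idea is explained in \S\ref{sec:overview}, the complete proofs are in \S\ref{sec:lemmas}, and \S\ref{sec:conclusion} concludes.

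\section{Related Work}\label{sec:related}

\paragraph{\emph{Finite-step attainment.}}
The theorem and the constant $\gamma$ are due to \citet{kitaoka2024}. So is the plan of applying the convergence guarantee to a second function that the method cannot distinguish from $\lsub$. We keep that plan and change the function. \citet{kitaoka2026a} quotes the theorem and combines it with explicit lower bounds on $\gamma$ for integer linear programs. We know of no other proof of the theorem in its full generality.

\paragraph{\emph{Margin and regret arguments.}}
Bounding the number of updates by means of a margin goes back to the perceptron \citep{novikoff1962}. In inverse optimization, \citet{barmann2018} control the suboptimality and estimation losses together through the regret of an online method. \citet{sakaue2025} make this bound independent of the horizon under a gap condition, and \citet{kitaoka2026b} bounds the number of mistakes of three online methods under a uniform margin. These arguments rest on regret bounds, which a best-iterate guarantee does not supply: a method may spend every second step at a bad point and still have such a guarantee. A version of our Lemma~\ref{lem:margin} is used in the analysis of the PLF for PSGD in \citet[Lemma~13.3]{kitaoka2024}; see Remark~\ref{rem:ties}.

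\paragraph{\emph{Cutting-plane models and certificates.}}
The maximum of the observed linearizations is the cutting-plane model of \citet{kelley1960}. Replacing an objective by another one with the same oracle answers is a basic device of complexity theory in optimization \citep{nemirovsky1983}. \citet{nemirovski2010} show that a method of guaranteed accuracy necessarily gathers a certificate of that accuracy, and \citet{grimmer2026} derive related primal-dual guarantees from the cutting-plane model. Lemma~\ref{lem:model} is an elementary instance of this known principle, and we prove it directly.

\paragraph{\emph{Positioning of this paper.}}
Our contribution is the observation that the cutting-plane model can take the place of the regret bound in the perceptron argument. That argument then applies to every method covered by Kitaoka's theorem and gives exactly his bound.

\section{Problem Setup and Algorithms}\label{sec:setup}

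Write $F^{(n)}:=f(X(s^{(n)}),s^{(n)})$ for the set of feasible features of the $n$th sample. The norm is Euclidean, and a polytope is the convex hull of a finite set. The following are Assumptions~3.1 and~3.2 of \citet{kitaoka2024}, without the sampling distribution of the states, which plays no role.

\begin{assumption}\label{as:milp}
The set $\Theta\subset\R^d$ is compact and convex. Each $X(s^{(n)})$ is a finite union of polytopes. Each $f_i(\cdot,s^{(n)})$ is piecewise linear, that is, affine on each of finitely many closed convex polyhedra that cover its domain. There is $\theta^*\in\Theta$ with $x^{(n)}=x^*(\theta^*,s^{(n)})$ for all $n$.
\end{assumption}

\begin{assumption}\label{as:unique}
For each $n$, the only maximizer of $a\mapsto\theta^{*\top}a$ on $F^{(n)}$ is $a^{(n)}$.
\end{assumption}

Intersecting the polytopes of $X(s^{(n)})$ with the pieces of $f_1,\ldots,f_d$ writes $X(s^{(n)})$ as a finite union of polytopes on which $f(\cdot,s^{(n)})$ is affine. Hence $F^{(n)}$ is a finite union of polytopes, and $\Conv F^{(n)}$ is a polytope. Let $Y^{(n)}\subset F^{(n)}$ be its vertex set.

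For a tuple $\mathbf a=(a^1,\ldots,a^N)$ of vectors in $\R^d$ and for $\theta\in\Theta$, put
\[
  v(\mathbf a):=\frac1N\sum_{n=1}^N\bigl(a^n-a^{(n)}\bigr),\qquad
  \mathbf a^*(\theta):=\bigl(a^*(\theta,s^{(n)})\bigr)_{n},\qquad
  g(\theta):=v(\mathbf a^*(\theta)).
\]
Optimality in \eqref{eq:forward} gives $\lsub\ge0=\lsub(\theta^*)$ and
\begin{equation}\label{eq:opt}
  \theta^\top g(\theta')\le\theta^\top g(\theta)=\lsub(\theta)
  \qquad(\theta,\theta'\in\Theta).
\end{equation}

A \emph{gradient-based method} consists of an initial point $\theta^1\in\Theta$ and maps $\mathrm{update}_t$ with values in $\Theta$. Its \emph{run} on a function $\ell$ and a vector field $\nabla\ell$ is the sequence defined by
\begin{equation}\label{eq:run}
  \theta^{t+1}=\mathrm{update}_t\Bigl(\bigl(\theta^k,\ell(\theta^k),\nabla\ell(\theta^k)\bigr)_{k=1}^t\Bigr).
\end{equation}
The algorithm for the DDIOP \citep[Algorithm~1]{kitaoka2024} computes the first $T\ge1$ iterates of the run on $(\lsub,g)$ and returns one of least loss.

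\section{Main Results}\label{sec:main}

\subsection{Finite-time exact solvability}

Let
\[
  G:=\Bigl\{v(\mathbf a)\Bigm|\mathbf a\in\textstyle\prod_{n}Y^{(n)},\ \mathbf a\ne(a^{(n)})_n\Bigr\}.
\]
If $G$ is empty, then every $F^{(n)}$ is a single point and both losses vanish identically. We therefore assume $G\neq\emptyset$. The constants called $L(\lsub)$ and $\gamma(\lsub)$ in \citet{kitaoka2024} are
\[
  L:=\max_{\mathbf a\in\prod_nF^{(n)}}\|v(\mathbf a)\|,
  \qquad
  \gamma:=\max_{\theta\in\Theta}\,\min_{w\in G}\,(-\theta^\top w).
\]
By Assumption~\ref{as:unique}, $\theta^{*\top}w<0$ for every $w$ in the finite set $G$, so $\gamma>0$. Fix a weight $\bar\theta\in\Theta$ attaining the maximum that defines $\gamma$. Then
\begin{equation}\label{eq:margin}
  \bar\theta^\top w\le-\gamma\qquad(w\in\Conv G).
\end{equation}

The only requirement on the method is a best-iterate guarantee.

\begin{assumption}\label{as:Q}
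There is a function $Q\colon\R_{>0}\to\R$ such that, for every convex $L$-Lipschitz function $\ell\colon\R^d\to\R$ and every subgradient selection $\nabla\ell$, the run on $(\ell,\nabla\ell)$ satisfies
\[
  \min_{1\le t\le T}\ell(\theta^t)\le\varepsilon+\min_\Theta\ell
  \qquad\text{whenever }\varepsilon>0\text{ and }T\ge Q(\varepsilon).
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:milp}, \ref{as:unique} and~\ref{as:Q}, the run on $(\lsub,g)$ satisfies
\[
  \min_{1\le t\le T}\lsub(\theta^t)=\min_\Theta\lsub=0
  \qquad\text{whenever }T\ge Q(\gamma).
\]
\end{theorem}

The proof is in \S\ref{sec:lemmas}. Assumption~4.2 of \citet{kitaoka2024}, applied to the restriction of $\ell$ to $\Theta$, gives Assumption~\ref{as:Q} with $Q=Q_{L(\lsub),\theta^1}$. Thus Theorem~\ref{thm:main} contains his Theorem~4.3.

\begin{remark}
The original statement also requires that $Q$ be nonincreasing and that $\mathrm{update}_t$ ignore function values. (The second requirement is inessential in the original proof as well.) The Polyak step size is still not covered, because it takes $\min_\Theta\ell$ as an additional input. If that input is frozen at $0$, the method stalls wherever $\ell=0$, even when $\min_\Theta\ell<0$.
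\end{remark}

\subsection{A concrete bound for PSGD}

As an illustration, we insert the standard rate of PSGD. Let $D$ be the diameter of $\Theta$, and let $\beta>0$.

\begin{corollary}\label{cor:psgd}
Under Assumptions~\ref{as:milp} and~\ref{as:unique}, let $\theta^{t+1}=\Proj_\Theta(\theta^t-\beta t^{-1/2}g(\theta^t))$. One of $\theta^1,\ldots,\theta^T$ solves \eqref{eq:inverse} as soon as
\[
  T\ge\Bigl(\frac{D^2+2\beta^2L^2}{2\beta\gamma}\Bigr)^2 .
\]
\end{corollary}

\subsection{Extension: the PLF for general methods}

\begin{theorem}\label{thm:plf}
In the setting of Theorem~\ref{thm:main}, suppose that the solver returns vertices, that is, $a^*(\theta,s^{(n)})\in Y^{(n)}$ for all $\theta$ and $n$. If $T\ge Q(\varepsilon)$ for some $0<\varepsilon<\gamma$, then $\lplf(\theta^t)=0$ for some $t\le T$.
\end{theorem}

\section{Proof Overview / Intuition}\label{sec:overview}

Take $d=N=1$, $X(s^{(1)})=\{0,1\}$, $f(x,s)=x$, $\Theta=[-1,1]$ and $\theta^*=-1$. Then $\lsub(\theta)=\max(\theta,0)$ and $\gamma=1$. As long as its iterates are positive, the method sees only the line $\theta\mapsto\theta$, whose minimum on $\Theta$ is $-1$. After $Q(1)$ iterations it must be within $1$ of that minimum, so the iterates cannot all be positive.

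In general, the method sees the planes $\theta\mapsto\theta^\top g(\theta^t)$, $t\le T$, and its run is also a run on their maximum (Lemma~\ref{lem:model}). Choosing this function after the run is legitimate, because the same $Q$ serves all convex $L$-Lipschitz functions. If no iterate is a solution, every one of these planes has height at most $-\gamma$ at $\bar\theta$ (Lemma~\ref{lem:margin}). Accuracy $\gamma$ then forces an iterate of value at most $0$, which is a solution after all.

\section{Technical Lemmas and Proofs}\label{sec:lemmas}

\subsection{Two inequalities}

We work under the hypotheses of Theorem~\ref{thm:main}, and $(\theta^t)_t$ is the run on $(\lsub,g)$.

\begin{lemma}\label{lem:model}
If $\varepsilon>0$ and $T\ge Q(\varepsilon)$, then
\[
  \min_{1\le t\le T}\lsub(\theta^t)\le\varepsilon+\max_{1\le t\le T}\bar\theta^\top g(\theta^t).
\]
\end{lemma}

\begin{proof}
The function $m(\theta):=\max_{1\le t\le T}\theta^\top g(\theta^t)$ is convex, and it is $L$-Lipschitz because $\|g(\theta^t)\|\le L$. By \eqref{eq:opt}, the $t$th term attains the maximum at $\theta=\theta^t$. Hence
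\[
  m(\theta^t)=\lsub(\theta^t),\qquad g(\theta^t)\in\partial m(\theta^t)\qquad(1\le t\le T).
\]
Choose a subgradient selection $\nabla m$ that equals $g$ at $\theta^1,\ldots,\theta^T$. These points then satisfy \eqref{eq:run} for $(m,\nabla m)$, so they are the first $T$ iterates of that run too. Assumption~\ref{as:Q} gives $\min_{t\le T}m(\theta^t)\le\varepsilon+m(\bar\theta)$, as claimed.
\end{proof}

\begin{lemma}\label{lem:margin}
If $\theta\in\Theta$ and $\lsub(\theta)>0$, then $\bar\theta^\top g(\theta)\le-\gamma$.
\end{lemma}

\begin{proof}
The tuple $\mathbf a^*(\theta)$ maximizes the affine function $\mathbf a\mapsto\theta^\top v(\mathbf a)$ on $\prod_n\Conv F^{(n)}=\Conv\prod_nY^{(n)}$. It is therefore a convex combination of tuples in $\prod_nY^{(n)}$ that also attain the maximum value $\lsub(\theta)>0$. The observed tuple $(a^{(n)})_n$ has value $0$, so it is not one of them. Applying the affine map $v$ gives $g(\theta)\in\Conv G$, and \eqref{eq:margin} applies.
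\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\lsub(\theta^t)>0$ for every $t\le T$, then Lemma~\ref{lem:model} with $\varepsilon=\gamma$ and Lemma~\ref{lem:margin} give the contradiction
\[
  0<\min_{1\le t\le T}\lsub(\theta^t)\le\gamma-\gamma=0 .
\]
Since $\lsub\ge0$, the theorem follows.
\end{proof}

\subsection{Proofs of the further results}

\begin{proof}[Proof of Corollary~\ref{cor:psgd}]
We verify Assumption~\ref{as:Q} by the computation of \citet{zinkevich2003}. Consider the run of PSGD on a convex $L$-Lipschitz function $\ell$, with step sizes $\alpha_t=\beta t^{-1/2}$, and let $u$ minimize $\ell$ on $\Theta$. Nonexpansiveness of the projection and the subgradient inequality give
\[
  \ell(\theta^t)-\ell(u)\le\frac{\|\theta^t-u\|^2-\|\theta^{t+1}-u\|^2}{2\alpha_t}+\frac{\alpha_tL^2}{2}.
\]
Since $1/\alpha_t$ increases and $\sum_{t\le T}\alpha_t\le2\beta\sqrt T$, the sum over $t\le T$ is at most $D^2/(2\alpha_T)+\beta L^2\sqrt T=C\sqrt T$, where $C:=(D^2+2\beta^2L^2)/(2\beta)$. So Theorem~\ref{thm:main} applies with $Q(\varepsilon)=(C/\varepsilon)^2$.
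\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plf}]
Suppose that $\lplf(\theta^t)>0$ for every $t\le T$. Each $\mathbf a^*(\theta^t)$ is then a tuple of vertices other than $(a^{(n)})_n$, so $g(\theta^t)\in G$. Lemma~\ref{lem:model} and \eqref{eq:margin} give $0\le\varepsilon-\gamma$, contrary to $\varepsilon<\gamma$.
\end{proof}

\begin{remark}\label{rem:ties}
Consider the example of \S\ref{sec:overview} with $\Theta=[-1,0]$ and $\theta^1=0$. Here $L=\gamma=D=1$, so one may take $Q(1)=1$. If the solver returns $1$ at $\theta=0$, then $\lplf(\theta^1)=1$. Thus Theorem~\ref{thm:plf} fails for $\varepsilon=\gamma$. If instead $X(s^{(1)})=[0,1]$ and the solver returns $1/2$ at $\theta=0$, then $g(0)\ne0$ but $\bar\theta\, g(0)=-1/2>-\gamma$. Thus, under arbitrary tie-breaking, the hypothesis of Lemma~\ref{lem:margin} cannot be weakened to $g(\theta)\neq0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

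Finite-time exact solvability of the DDIOP for MILPs follows from applying the guarantee of a method to its own cutting-plane model and evaluating that model at a weight of maximum margin. The method enters only in Lemma~\ref{lem:model}. The polyhedral structure enters only through the margin and Lemma~\ref{lem:margin}. The argument relies on data that some weight explains exactly. For noisy data Lemma~\ref{lem:model} remains valid, with any point of $\Theta$ in place of $\bar\theta$, and it would be interesting to find a useful substitute for Lemma~\ref{lem:margin}.

\end{document}
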